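# List-Level Alignment of Item-Wise Rankers Can Require a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** List-level alignment adapts a ranker to a new domain by matching the source and target distributions of feature lists. Xian et al. (2023) asked whether it obeys a fundamental lower bound when relevance shifts. We answer this for item-wise models, which encode and score each query-document pair separately, with Plackett-Luce ranks and scores in $[0,\Delta]$. In our data model, relevances are independent of the query, and documents are drawn independently given both.

If the items determine their relevances and supply randomness, every shift allows NDCG risk $\delta$ on both domains together with list-level total variation $\epsilon$. The price is the range $\Delta$. For lists of length $\ell\ge3$, $\epsilon\le1/2$ and $\delta\le(\epsilon/\ell)^C$, the optimal worst-case range is a tower of $\ell-2$ twos topped by $\delta^{-\Theta(1/\epsilon)}$, with absolute constants. One explicit pair of domains with real-valued relevances attains this worst case. A polynomial range suffices for item-level alignment, and for list-level alignment when the encoder or the head sees the whole list.

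## 1 Introduction

*Invariant representation learning* transfers a model between domains by making their feature distributions hard to tell apart (Ben-David et al., 2007; Ganin et al., 2016). For ranking, Xian et al. (2023) proposed *list-level alignment*, in which a discriminator receives the features of an entire list. The rankers in their experiments remain *item-wise*: each query-document pair is encoded and scored without seeing the others.

In classification, invariance has a known limit. The two error rates and the total variation between the feature distributions sum to at least the total variation between the label distributions (see Zhao et al., 2019). Xian et al. ask whether ranking has a corresponding limit under a shift in ground-truth relevance. The classification argument does not apply, because a ranker need only preserve order, and it may distort its scores differently for each query.

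In this paper, we determine the worst-case cost of using this freedom. We work with relevances that are independent of the query and with conditionally independent documents (Section 2). When the items determine their relevances and supply randomness, an item-wise model can be arbitrarily accurate and arbitrarily well aligned under every shift (Section 3). So no direct analogue of the classification bound exists. However, for $\ell\ge3$, total variation $\epsilon\le 1/2$ and risk $\delta\le(\epsilon/\ell)^C$, the optimal score range in the worst case is

$$\mathrm{tow}_{\ell-2}\big(\delta^{-\Theta(1/\epsilon)}\big),\qquad\text{where }\mathrm{tow}_0(x)=x\text{ and }\mathrm{tow}_{k+1}(x)=2^{\mathrm{tow}_k(x)}.$$

Each additional item costs one more exponential (Section 4).

The proof has two further consequences. First, with a smaller range, alignment can fail almost completely. There are two domains with seven relevant items per list on which every sufficiently accurate item-wise model with range at most $2^{65536}$ has total variation close to one. This holds even if the model encodes the two domains differently. Second, a tower already appears with $\ell+1$ relevance grades, when only the relevance distribution shifts.

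## 2 Problem Setup

Logarithms are in base 2, and $C,c>0$ denote absolute constants whose values may change. We call ground-truth scores *relevances* and reserve *scores* for the output of the model.

**Domains.** A domain $(\rho,\pi,\kappa)$ generates a list as follows. Draw a query $Q\sim\rho$ and, independently, relevances $Y\sim\pi$. Here $\pi$ is a permutation-invariant distribution on $[0,2]^\ell$ with $\max_iY_i\ge1$. Then draw documents $D_i\sim\kappa(\cdot\mid Q,Y_i)$ independently. The items are $X_i=(Q,D_i)$. A source $S$ and a target $T$ are under *label shift* if they have the same $\rho$ and $\kappa$.

**Definition 2.1 (Item-Wise Model).** An item-wise model consists of a measurable encoder $\phi$, with values in any feature space, and a measurable real-valued head $w$. Its list feature is $Z=(\phi(X_1),\dots,\phi(X_\ell))$ and its scorer is $f=w\circ\phi$. It has *range* $\Delta$ if $f$ takes values in $[0,\Delta]$.

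As in Xian et al., ranks are drawn from the Plackett-Luce model with parameters $\exp(f(X_i))$. Equivalently, items are sorted by decreasing *perturbed score* $f(X_i)+G_i$, with independent standard Gumbel variables $G_i$ (Yellott, 1977).

**Definition 2.2 (Risk).** For ranks $r$, let $\mathrm{DCG}(r,y)=\sum_iy_i/\log(r_i+1)$, $\mathrm{IDCG}(y)=\max_r\mathrm{DCG}(r,y)$ and $\mathrm{NDCG}=\mathrm{DCG}/\mathrm{IDCG}$. The risk is $1-\mathbb E[\mathrm{NDCG}]$. A model is *$\delta$-accurate* if its risk is at most $\delta$ on both domains.

**Alignment.** We write $\mathrm{TV}_{\rm list}$ for the total variation distance between the source and target distributions of $Z$, and $\mathrm{TV}_{\rm item}$ for that of $\phi(X_1)$. The smallest sum of the two error rates of a list discriminator is $1-\mathrm{TV}_{\rm list}$. Thus $\mathrm{TV}_{\rm list}$ is what adversarial training with the 0-1 loss minimizes. Unlike Xian et al., we do not require the encoder to be invertible.

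## 3 Aligning Lists under Arbitrary Relevance Shifts

To construct accurate models, we need relevance to be readable from the items. We also use the query and the documents as random seeds. The following assumption is not needed for any lower bound.

**Assumption 3.1.** There are functions $y,\omega,\xi$, common to both domains, such that in each domain $Y_i=y(X_i)$, and $\omega(Q),\xi(X_1),\dots,\xi(X_\ell)$ are i.i.d. uniform on $[0,1]$ and independent of $Y$.

For example, take $Q$ uniform on $[0,1]$ and let each document consist of its relevance and an independent uniform number. This realizes any pair $\pi_S,\pi_T$ under label shift.

**Theorem 3.2.** *Under Assumption 3.1, for $\ell\ge2$ and $\delta,\epsilon\in(0,1/2]$, there is a $\delta$-accurate item-wise model with $\mathrm{TV}_{\rm list}\le\epsilon$ and range $\mathrm{tow}_{\ell-2}\big((\ell/(\delta\epsilon))^{C/\epsilon}\big)$. The model does not depend on $\pi_S$ or $\pi_T$.*

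The query selects a random increasing map from relevance levels to scores, under which all sets of $\ell$ levels look alike. We build this map by adapting a recursion of Jakobsen (2015). The tower disappears if any one of three requirements is relaxed.

**Proposition 3.3.** *In the setting of Theorem 3.2, a $\delta$-accurate model with range $(\ell/(\delta\epsilon))^C$ can achieve any one of the following:*

1. *$\mathrm{TV}_{\rm item}\le\epsilon$, with an item-wise encoder and head;*
2. *$\mathrm{TV}_{\rm list}=0$, with an item-wise head and an encoder that sees the whole list;*
3. *$\mathrm{TV}_{\rm list}\le\epsilon$, with an item-wise encoder and a head that sees the whole feature list.*

## 4 Lower Bound for Ranking with List-Level Alignment

The two hard domains differ only in where the ties occur in their sorted relevance vectors.

**Definition 4.1 (Staggered Pair).** Let $U_0<\dots<U_\ell$ be the order statistics of $\ell+1$ independent uniform variables on $[1,2]$. The source and target relevances are uniformly shuffled copies of the first $\ell$ terms of

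$$S:\ (U_1,U_1,U_3,U_3,U_5,\dots),\qquad T:\ (U_0,U_2,U_2,U_4,U_4,\dots).$$

Call the space between sorted positions $j$ and $j+1$ *gap $j$*. Odd gaps are tied in the source, and even gaps are tied in the target.

For an accurate model, a threshold chosen without looking at two tied documents rarely falls between their scores. Our discriminator therefore searches for a gap that contains a threshold computed from the *other* scores. The parity of that gap reveals the domain. The search fails only if the scales of the gaps are monotone, and then the discriminator takes logarithms, discards one item, and tries again.

**Theorem 4.2.** *Let $\ell\ge3$, $\delta\in(0,1/2]$, $A\ge1$ and $M=A+2\log(1/\delta)+1$. Suppose an item-wise model with range $\mathrm{tow}_{\ell-2}(A)$ is $\delta$-accurate on the staggered pair.*

*(a) For arbitrary $\rho_S,\kappa_S,\rho_T,\kappa_T$,*
$$\mathrm{TV}_{\rm list}\ge1-C\ell^4M\delta^{1/8}.$$

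*(b) Under label shift, if $C\ell^4\delta^{1/16}\le1$, then*
$$\mathrm{TV}_{\rm list}\ge\frac1{12}\min\Big\{1,\frac{\log(1/\delta)}{16\log M}\Big\}-C\ell^3\delta^{1/8}.$$

Part (a) allows the domains to have disjoint queries, so it covers separate encoders for the two domains. Together, the two parts show that Theorem 3.2 is optimal, both in the height of the tower and in the form of its top entry.

**Theorem 4.3 (Optimal Range).** *Let $\ell\ge3$, $\epsilon\in(0,1/2]$ and $0<\delta\le(\epsilon/\ell)^C$. On the staggered pair under label shift, every $\delta$-accurate item-wise model with $\mathrm{TV}_{\rm list}\le\epsilon$ needs range at least*
$$\mathrm{tow}_{\ell-2}\big(\delta^{-c/\epsilon}\big).$$
*On every pair of domains satisfying Assumption 3.1, range $\mathrm{tow}_{\ell-2}(\delta^{-C/\epsilon})$ suffices.*

For long lists, only a few items need to be relevant, and the dependence on $\ell$ disappears.

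**Corollary 4.4 (Bound for Long Lists).** *Let $3\le k\le\ell$ and $\delta\in(0,1/2]$. Pad the staggered pair of length $k$ with $\ell-k$ items of relevance zero. For arbitrary query and document distributions, every $\delta$-accurate item-wise model with range $\mathrm{tow}_{k-2}(1)$ satisfies*
$$\mathrm{TV}_{\rm list}\ge1-Ck^4\delta^{1/8}\log(1/\delta).$$
*In particular, at this range, $\mathrm{TV}_{\rm list}\le1/2$ forces risk at least $k^{-C}$ on one of the domains.*

Since $\mathrm{tow}_5(1)=2^{65536}$, the case $k=7$ gives the example in the introduction.

The staggered pair has real-valued relevances. For an example with few grades, consider the $\ell+1$ values $1+j/\ell$, for $0\le j\le\ell$. In the *leave-one-out pair*, a list contains all of them but one, in random order. To choose the missing value, draw $i$ uniformly from $\{1,\dots,\ell\}$. The source omits the even index among $i-1,i$, and the target omits the odd one.

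**Theorem 4.5 (Bound for Few Grades).** *Let $\ell,\delta,A,M$ be as in Theorem 4.2. On the leave-one-out pair under label shift, every $\delta$-accurate item-wise model with range $\mathrm{tow}_{\ell-2}(A)$ satisfies*
$$\mathrm{TV}_{\rm list}\ge\frac1{4\ell^3\log M}-C\ell^6\delta.$$

For fixed $\ell$ and $\epsilon\to0$, making the risks and $\mathrm{TV}_{\rm list}$ at most $\epsilon$ thus requires range $\mathrm{tow}_{\ell-1}(\Omega_\ell(1/\epsilon))$. With five grades and four items, this is triply exponential.

## 5 Related Work

**Invariant Representation Learning.** Zhao et al. (2019) prove the lower bound for classification under differing label distributions. Johansson et al. (2019) study the information lost by non-invertible representations. Xian et al. (2023) analyze list-level alignment through a Wasserstein upper bound and leave lower bounds to future work. We use their ranking model but none of their theorems.

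**Hiding Increasing Sequences.** The closest earlier result is due to Jakobsen (2015), with an application to games in Jakobsen et al. (2016). It concerns a random increasing integer sequence of length $\ell+1$ whose subsequences of length $\ell$ are all $\epsilon$-close in distribution. For fixed $\ell$ and $\epsilon\to0$, the optimal range is $\mathrm{tow}_{\ell-1}(\Theta(1/\epsilon))$. Lemma A.1 adapts that construction to many levels.

Jakobsen's lower bound assumes exact order preservation, a common encoding, and pairwise closeness of $\ell+1$ distributions. Alignment imposes only one constraint between two mixtures, within which differences could cancel. Theorem 4.5 shows that this single constraint already forces the same tower. Theorems 4.2 and 4.3 also give the sharp dependence on ranking error, with constants independent of $\ell$, and total variation near one for unrelated encodings. Related questions arise for order-preserving and order-revealing encryption (Boldyreva et al., 2009; Lewi and Wu, 2016).

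**Iterated Logarithms.** Replacing consecutive integers by the position of their highest differing bit comes from the stepping-up lemma (Erdős et al., 1965). Similar reductions appear in deterministic coin tossing (Cole and Vishkin, 1986) and in Moore's (2013) tower bound for Thompson's group. The ingredients added here are the monotonicity and threshold properties of Lemmas B.1 and B.2.

## 6 Conclusion

We determined the worst-case score range that item-wise rankers need for accurate list-level alignment, for small risk and within our data model. Under Assumption 3.1, it is a tower whose height grows with the list length, and it becomes polynomial when the encoder or the head sees the list.

The lower bounds concern specific domains with graded relevance, and they use the independence of relevances from the query. Their polynomial factors are not optimized, so they give no numerical predictions for benchmarks. Whether a tower is needed for two domains with binary relevance remains open.

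## A Proofs for Section 3

Write $[m]=\{1,\dots,m\}$. All distances between distributions are in total variation.

**Lemma A.1.** *Let $m\ge\ell\ge2$ and $\epsilon\in(0,1/2]$. Put $B=32\ell^2/\epsilon$, $R_2=(B+1)m^{1+4/\epsilon}$ and $R_n=B^{R_{n-1}+2}$. There is a random sequence $H_1<\dots<H_m$ in $[0,R_\ell]$, with increments at least 1, such that the distributions of any two subsequences of length $\ell$ are within $\epsilon/2$.*

*Proof.* For $n=2,\dots,\ell$, we build a sequence in $[0,R_n]$ whose subsequences of length $n$ are within some $\epsilon_n$.

For $n=2$, put $L=(4/\epsilon)\log m$ and $H_j=O+2^\tau j$. Here $\tau$ and $O$ are independent and uniform on $[0,L]$ and $[0,Bm2^L]$, respectively. For $a<b$, the pair $(H_a,H_b-H_a)$ is within $1/B$ of $(O,2^{\tau+\log(b-a)})$. Changing $(a,b)$ shifts the exponent by at most $\log m$. So we may take $\epsilon_2=\epsilon/4+2/B$.

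Given the sequence $H'$ for $n-1$, draw $V_j$ uniformly from $[B^{H'_j},2B^{H'_j}]$ and $O$ uniformly from $[0,B^{R_{n-1}+1}]$, all independently. Set $H_j=O+\sum_{i\le j}V_i$. Summing geometric series gives

$$\sum_{i<j}V_i\le4B^{H'_j-1},\qquad\sum_iV_i\le4B^{R_{n-1}}.$$

In particular, $H_m\le R_n$.

Fix $a_1<\dots<a_n$, and condition on $H'$ and on all $V_i$ with $i\notin\{a_2,\dots,a_n\}$. Then $(H_{a_1},H_{a_2}-H_{a_1},\dots,H_{a_n}-H_{a_{n-1}})$ is a translate of $(O,V_{a_2},\dots,V_{a_n})$. Each coordinate moves by at most $4/B$ times the length of its interval, so the two vectors are within $4n/B$.

The second vector is obtained from $(H'_{a_2},\dots,H'_{a_n})$ by a Markov kernel that does not depend on the indices. So we may take $\epsilon_n=\epsilon_{n-1}+8n/B$, which gives $\epsilon_\ell\le\epsilon/4+8\ell^2/B=\epsilon/2$. ∎

*Proof of Theorem 3.2.* Put $m_1=\lceil2\ell/\delta\rceil$, $m_2=\lceil\ell^2/\epsilon\rceil$, $m=(2m_1+1)m_2$ and $\gamma=\ln(\ell^2/\delta)$. Give item $x$ the *level*

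$$J(x)=m_2\lfloor m_1y(x)\rfloor+\lceil m_2\xi(x)\rceil,$$

which lies in $[m]$ almost surely. Generate $H$ from $\omega(Q)$, and let both the feature and the score of $x$ be $\gamma H_{J(x)}$.

*Accuracy.* Two items of different levels are inverted with probability at most $e^{-\gamma}$. So with probability at least $1-\delta/2$, the ranking is ideal for the rounded relevances $\lfloor m_1Y_i\rfloor/m_1$. In that case $\mathrm{DCG}\ge\mathrm{IDCG}-\ell/m_1$. Since $\mathrm{IDCG}\ge1$, the risk is at most $\delta$.

*Alignment.* The numbers $\lceil m_2\xi(X_i)\rceil$ are distinct with probability at least $1-\epsilon/2$, and this probability is the same in both domains. Given this event, the levels are a random $\ell$-subset of $[m]$ in uniformly random order, independent of $H$. By Lemma A.1, the two conditional feature distributions are within $\epsilon/2$. Hence $\mathrm{TV}_{\rm list}\le\epsilon$.

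*Range.* Let $a=\max\{\gamma,B\}\ge256$. Then $aR_n\le a^{4R_{n-1}}\le2^{aR_{n-1}}$, so $\gamma R_\ell\le\mathrm{tow}_{\ell-2}(aR_2)$. Finally, $aR_2\le(\ell/(\delta\epsilon))^{C/\epsilon}$. ∎

*Proof of Proposition 3.3.* In each construction, distinct levels or positions receive scores at least $\gamma$ apart, so accuracy follows as above.

(1) Use $\gamma(J(x)+m\,\omega(Q)/\epsilon)$ as the feature and the score. Its distributions at any two levels are within $\epsilon$.

(2) Encode item $i$ by its position in the increasing lexicographic order of the pairs $(Y_i,\xi(X_i))$, and let the head multiply by $\gamma$. The list feature is a uniform permutation in both domains.

(3) We use the comparison protocol of Feige et al. (1994). Split $\xi$ into two independent uniform variables. The first defines the level, with $\delta/2$ in place of $\delta$. The second gives a uniform color among $\lceil\ell^2/(\delta\epsilon)\rceil$ colors.

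For each pair of colors $a<b$, generate from $\omega$ a uniform permutation $\chi$ of $[m]$ and uniform bits $\beta_1,\dots,\beta_m$, all independently. An item of color $a$ and level $J$ writes the table $(\beta_i\oplus\mathbf 1[J\le\chi^{-1}(i)])_{i\in[m]}$. An item of color $b$ and level $J'$ writes $(\chi(J'),\beta_{\chi(J')})$. Either message alone is uniform. Together they determine $\mathbf 1[J\le J']$, and their joint distribution depends only on this bit.

The feature of an item consists of its color and all its messages. Colors are distinct except with probability $\delta\epsilon/2$. When they are, the head can sort the items by level and assign scores $\gamma$ apart. Given that the colors and the numbers used to break ties in the levels are distinct, the order of the levels is uniform and independent of the colors. The two conditional feature distributions then coincide. This event has the same probability in both domains, at least $1-\epsilon$. ∎

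## B Proofs for Section 4

### B.1 Preliminaries

Let $\Delta=\mathrm{tow}_{\ell-2}(A)$ and $t_0=\ln(1/\delta)$. Clip each perturbed score to $[-t_0,\Delta+t_0]$, add $t_0$, divide by $\delta$, and round down. We call the result the *code* of the item. The sorted codes are a randomized function of $Z$, so any discriminator based on them bounds $\mathrm{TV}_{\rm list}$ from below.

Codes are nondecreasing in the perturbed score. The Gumbel density is at most 1, and $\Pr(|G|>t_0)\le2\delta$. Hence two given documents have the same code with probability at most $5\delta$.

Codes lie in $\{0,\dots,N_0-1\}$, where

$$N_0-1=\lfloor(\Delta+2t_0)/\delta\rfloor\le\delta^{-2}\Delta\le\mathrm{tow}_{\ell-2}(M-1).$$

The last step uses $\mathrm{tow}_k(A+t)\ge\mathrm{tow}_k(A)+t$ for $A\ge1$ and $t\ge0$. Put $N_{k+1}=\max\{2,\lceil\log N_k\rceil\}$. Whenever $N_{k+1}\ge3$, we have $N_k-1\ge2^{N_{k+1}-1}$. It follows that $N_{\ell-2}\le M$.

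Two distinct discounts differ by at least $1/\log\ell-1/\log(\ell+1)\ge1/(2\ell^2)$, and $\mathrm{IDCG}\le2\ell$. So correcting an inverted pair whose relevances differ by $t$ raises NDCG by at least $t/(4\ell^3)$. By Markov's inequality, a $\delta$-accurate model satisfies, in each domain,

$$\Pr(\text{some pair with relevance difference}\ge t\text{ is inverted})\le4\ell^3\delta/t.\tag{1}$$

### B.2 The Discriminator

For integers $0\le x<y$, let $\mathrm{ht}(x,y)$ be the position, counted from 0, of the highest binary digit in which they differ. For $x<y<z$, the numbers $\mathrm{ht}(x,y)$ and $\mathrm{ht}(y,z)$ are distinct, and their maximum is $\mathrm{ht}(x,z)$.

A *profile of depth $k$* is a strictly increasing sequence $s=(s_i)_{i\in I}$ in $\{0,\dots,N_k-1\}$, where $I\subseteq[\ell]$ is an interval of $\ell-k$ indices. Gap $j$ has height $h_j=\mathrm{ht}(s_j,s_{j+1})<N_{k+1}$. The *pattern* of $s$ is the sequence $e_j=\mathbf 1[h_j<h_{j+1}]$.

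A profile with at least three entries is *regular* if its pattern is constant. It then has one of two *orientations*, and a derivative $\partial s$ of depth $k+1$:

- If the heights increase, drop the first index and set $(\partial s)_i=h_{i-1}$.
- If the heights decrease, drop the last index and set $(\partial s)_i=N_{k+1}-1-h_i$.

Indices are never renumbered. In these two cases, respectively,

$$\mathrm{ht}(s_p,s_q)=h_{q-1}\quad\text{and}\quad\mathrm{ht}(s_p,s_q)=h_p\qquad\text{for all }p<q.\tag{2}$$

In particular, any three entries of a regular profile reveal its orientation.

For a profile with at least four entries, define

$$\sigma(s)=\sum_j(-1)^j(e_j-e_{j-1}),$$

summing over the gaps that have two neighboring gaps. Regular profiles have $\sigma=0$.

Starting from a profile $s$ of depth 0, differentiate until the profile is irregular or has three entries. Call the result *terminal*. We define a statistic $\Psi(s)$ from it:

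- If the terminal profile is irregular, $\Psi(s)=+\infty$ when its $\sigma$ is positive, and $\Psi(s)=-\infty$ otherwise.
- If it has three entries, $\Psi(s)$ is the height of its odd gap minus the height of its even gap.

In the second case $1\le|\Psi(s)|\le M$. One more derivative retains only the higher gap, and its two entries differ by $|\Psi(s)|$.

For profiles with the same indices, write $s\preceq s'$ if $s'_i\le s_i$ for odd $i$ and $s'_i\ge s_i$ for even $i$. In passing from $s$ to $s'$, odd gaps expand and even gaps shrink.

**Lemma B.1 (Monotonicity).** *Let $s\preceq s'$.*

1. *If there are at least four entries, then $\sigma(s)\le\sigma(s')$, with equality only if the patterns agree.*
2. *If both profiles are regular with the same orientation, then $\partial s\preceq\partial s'$.*
3. *At depth 0, $\Psi(s)\le\Psi(s')$. If both are finite, the terminal profiles also satisfy $\preceq$.*

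*Proof.* We have $h_j\le h'_j$ for odd $j$ and $h_j\ge h'_j$ for even $j$. This gives (2) directly. It also gives $(-1)^je_j\le(-1)^je'_j$. Since $\sigma$ is a combination of all the terms $(-1)^je_j$ with positive coefficients, (1) follows.

For (3), differentiate both profiles as long as both are regular with at least four entries. By parts (1) and (2), their orientations agree and $\preceq$ is preserved. If we reach three entries, the height inequalities give the claim.

Otherwise, one of the current profiles is irregular. Write $\sigma\le\sigma'$ for their two values. If $\sigma'>0$, then $\Psi(s')=+\infty$. If $\sigma<0$, then $\Psi(s)=-\infty$. In the remaining case $\sigma=\sigma'=0$, so the patterns agree and both statistics are $-\infty$. ∎

A threshold $z$ *splits* two numbers $x<y$ if $x<z\le y$. A gap of the terminal profile is *exposed* if it is a highest gap among three consecutive gaps whose heights are not monotone.

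A local maximum of the heights is exposed, and a local minimum has an exposed neighbor. So if no odd gap is exposed, all local maxima are even and all local minima are odd. Each of them then contributes $-1$ to $\sigma$. Arguing symmetrically for even gaps, we obtain

$$\text{no odd gap exposed}\Rightarrow\Psi\ne+\infty,\qquad\text{no even gap exposed}\Rightarrow\Psi\ne-\infty.\tag{3}$$

**Lemma B.2 (Thresholds).** *Let $s$ have depth 0 and fix a gap $j$. The following objects can be computed from $j$ and the entries other than $s_j,s_{j+1}$.*

1. *For each $k\le\ell-2$, at most four pairs $(I,\Phi)$, with $\Phi$ nondecreasing, such that if $\partial^ks$ exists and contains gap $j$, then $\partial^ks=(\Phi(s_i))_{i\in I}$ for one of them. For $k\le\ell-4$, one pair suffices.*
2. *At most $3\ell$ thresholds, one of which splits $s_j,s_{j+1}$ if gap $j$ is exposed.*
3. *At most $4M$ thresholds, one of which splits $s_j,s_{j+1}$ if the terminal profile has three entries and $j$ is its higher gap.*

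*Proof.* (1) We use induction on $k$, starting from the identity map. If $\partial^{k+1}s$ contains gap $j$, the index dropped from $\partial^ks$ is neither $j$ nor $j+1$. So, given the pair for $\partial^ks$ and the orientation, the dropped value $a$ is known.

By equation (2), differentiation applies one of two maps to the remaining entries. For increasing heights it is $x\mapsto\mathrm{ht}(a,x)$, which we extend by 0 for $x\le a$. For decreasing heights it is $x\mapsto N_{k+1}-1-\mathrm{ht}(x,a)$, which we extend by $N_{k+1}-1$ for $x\ge a$. Both maps are nondecreasing.

If $k\le\ell-5$, at least three entries of $\partial^ks$ are known, and they determine the orientation. In the remaining steps, of which there are at most two, we try both orientations.

For the other two parts, it suffices to split gap $j$ in the terminal profile. Indeed, if $z$ splits $\Phi(s_j),\Phi(s_{j+1})$, then $\min\{x:\Phi(x)\ge z\}$ splits $s_j,s_{j+1}$. Let $x<y$ be the ends of the gap in the terminal profile, and let $t$ be an integer. Comparing binary digits gives two rules:

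- If $v>y$ and $\mathrm{ht}(y,v)<t\le\mathrm{ht}(x,y)$, then $2^t\lfloor v/2^t\rfloor$ splits $x,y$.
- If $v<x$ and $\mathrm{ht}(v,x)<t\le\mathrm{ht}(x,y)$, then $2^t(\lfloor v/2^t\rfloor+1)$ splits $x,y$.

(2) An exposed gap satisfies one of three conditions:

- $h_j>\max\{h_{j-1},h_{j+1}\}$. Take $v$ to be entry $j+2$ and $t$ to be the height between entries $j-1$ and $j+2$.
- $h_{j+1}<h_{j+2}\le h_j$. Take the same $v$ and $t=h_{j+2}$.
- $h_{j-1}<h_{j-2}\le h_j$. Take $v$ to be entry $j-1$ and $t=h_{j-2}$.

None of these choices uses entries $j$ or $j+1$. This gives three thresholds for each depth $k\le\ell-4$.

(3) For each pair $(I,\Phi)$ at depth $\ell-3$, let $v$ be the entry outside gap $j$, and try every $0\le t<N_{\ell-2}$. ∎

### B.3 Ties Are Rarely Split

A staggered list can be generated as follows. Draw $Q$ and then $\ell+1$ conditionally independent *blocks*. Each block consists of a uniform relevance $V\in[1,2]$ and two independent documents of that relevance, with their Gumbel noises. Give the blocks ranks $0,\dots,\ell$ in increasing order of $V$.

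The source uses the blocks of odd rank and the target uses those of even rank. Ranks $0$ and $\ell$ contribute only their first document. Under label shift, one such experiment generates both lists. Otherwise we run it separately for each domain.

Let $\mathcal E$ be the event that all $2\ell+2$ codes are distinct and that blocks of higher rank have higher codes. On $\mathcal E$, for $1\le j<\ell$, the block of rank $j$ forms gap $j$ of the list that uses it.

**Lemma B.3.** *Let the model be $\delta$-accurate and put $\theta=6\sqrt\ell\,\delta^{1/8}$. Then $\Pr(\mathcal E^c)\le C\ell^2\theta$. Moreover, for each $1\le j<\ell$, let $\mathcal C_j$ be a set of at most $n$ thresholds computed from $Q$ and the blocks other than the one of rank $j$. Then*
$$\Pr(\text{for some }j,\text{ a threshold in }\mathcal C_j\text{ splits the codes of the block of rank }j)\le\ell^2n\theta.$$

*Proof.* We may assume $\theta<1$. Take two blocks before ranking, with relevances $V,V'$. Let $\iota$ be the probability that $V<V'$ and that their first documents have inverted perturbed scores.

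Put $t=\ell\delta^{1/4}$. The probability that $V<V'$ and one of $[1,V]$, $[V,V']$, $[V',2]$ is shorter than $t$ is at most $3t$. Suppose all three intervals have length at least $t$.

Whether both blocks are used depends only on the parities of the numbers of other blocks in the first two intervals. There are $\ell-1\ge2$ other blocks. Condition on all but two of them. The first remaining block can set the first parity by falling in the first or third interval. The second can set the second parity by falling in the second or third. So both original blocks are used with conditional probability at least $t^2$. By equation (1),

$$\iota\le3t+4\ell^3\delta/t^3\le4.5\,\ell\delta^{1/4}=\theta^2/8.$$

A union bound over inversions and equal codes now gives $\Pr(\mathcal E^c)\le C\ell^2(\iota+\delta)\le C\ell^2\theta$.

Next, fix $Q$ and a threshold $z$. Let $p(y)$ be the probability that a document of relevance $y$ has code below $z$. A fresh block is split with probability $\beta=2\int p(1-p)$. The conditional version of $\iota$ satisfies

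$$\iota(Q)\ge\iint_{y<y'}(1-p(y))\,p(y')\,dy\,dy'\ge\frac12\Big(\int p(1-p)\Big)^2=\frac{\beta^2}8.$$

Therefore a threshold computed from $Q$ and the other blocks splits a given block with probability at most $\mathbb E\sqrt{8\iota(Q)}\le\theta$. Take a union bound over the $\ell+1$ blocks before ranking, the $\ell-1$ values of $j$, and the $n$ thresholds. ∎

### B.4 Proofs of the Lower Bounds

Write $s$ and $s'$ for the sorted source and target codes. Every statistic below is set to zero on lists with repeated codes. A threshold set is taken to be empty when the data defining it are unavailable.

*Proof of Theorem 4.2(a).* Predict "target" exactly when $\Psi>0$. Suppose $\mathcal E$ holds and the prediction is wrong. If $\Psi$ is infinite, equation (3) shows that a tied gap is exposed. If $\Psi$ is finite, the higher gap of the terminal profile is tied.

In both cases, by Lemma B.2, a block is split by one of $3\ell+4M$ thresholds computed from the other blocks. By Lemma B.3, the error probability in each domain is at most $C\ell^2(\ell+M)\theta\le C\ell^4M\delta^{1/8}$. ∎

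*Proof of Theorem 4.2(b).* Generate both lists from the same blocks. At an odd position $i$, the source uses rank $i$ and the target uses rank $i-1$. At an even position the roles are reversed. Thus $s\preceq s'$ on $\mathcal E$.

Put $K=\lceil\delta^{-1/16}\rceil$ and define

$$F=\begin{cases}\operatorname{sign}(\Psi)(\log K+\log|\Psi|),&\Psi\text{ finite},\\ \pm(2\log K+\log M),&\Psi=\pm\infty.\end{cases}$$

By Lemma B.1, $F(s')\ge F(s)$ on $\mathcal E$. We show that the difference is at least $\log K$ with probability at least $1/2$.

For each $j$, put into $\mathcal C_j$ the $3\ell$ thresholds of Lemma B.2(2). Next, consider the list that does not use the block of rank $j$. It is determined by $j$ and the other blocks. If its derivative of order $\ell-2$ exists, write it as $(u,u+W)$. Pull the thresholds $u+iW/K$, for $i\in[K]$, back to depth 0 through each of the at most four maps that Lemma B.2(1) gives for the list that does use this block. Add these to $\mathcal C_j$.

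By Lemma B.3 and the assumption on $\delta$, with probability at least $1-C\ell^2(\ell+K)\theta\ge1/2$, the event $\mathcal E$ holds and no set $\mathcal C_j$ splits its block. On this event, equation (3) gives $\Psi(s)\ne+\infty$ and $\Psi(s')\ne-\infty$. If either value is infinite, or their signs differ, then $F(s')-F(s)\ge\log K$.

Otherwise, both terminal profiles have three entries and the same higher gap $j$. By Lemma B.1, $\partial^{\ell-2}s\preceq\partial^{\ell-2}s'$. There are two cases.

- If the common sign is positive, then $j$ is odd and is tied in the source. The source interval lies inside the target interval $[u,u+W]$, where $W=|\Psi(s')|$. No threshold $u+iW/K$ splits it, so $|\Psi(s)|<|\Psi(s')|/K$.
- If the common sign is negative, then $j$ is even. The same argument with the domains exchanged gives $|\Psi(s')|<|\Psi(s)|/K$.

In both cases $F(s')-F(s)\ge\log K$.

The values of $F$ lie in an interval of length $\Lambda=4\log K+2\log M$. Therefore

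$$\mathrm{TV}_{\rm list}\ge\frac{\mathbb E[F(s')-F(s)]}\Lambda\ge\frac{\log K}{2\Lambda}-\Pr(\mathcal E^c)\ge\frac1{12}\min\Big\{1,\frac{\log K}{\log M}\Big\}-C\ell^3\delta^{1/8}.$$

Finally, $\log K\ge\log(1/\delta)/16$. ∎

*Proof of Theorem 4.3.* The upper bound follows from Theorem 3.2, because $\ell/(\delta\epsilon)\le\delta^{-2}$.

For the lower bound, let the model have range $\Delta$, and let $A\ge1$ be minimal with $\Delta\le\mathrm{tow}_{\ell-2}(A)$. Take the constant in the hypothesis on $\delta$ sufficiently large. Since $\epsilon\le1/2$, Theorem 4.2(a) gives $M\ge\delta^{-1/16}$. Theorem 4.2(b) then gives

$$2\epsilon\ge\frac{\log(1/\delta)}{192\log M},\qquad\text{so}\qquad M\ge\delta^{-1/(384\epsilon)}.$$

Also $2\log(1/\delta)+1\le\delta^{-1/16}/2\le M/2$. Hence $A\ge M/2\ge\sqrt M\ge\delta^{-1/(768\epsilon)}>1$. By the minimality of $A$, we have $\Delta=\mathrm{tow}_{\ell-2}(A)$. ∎

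*Proof of Corollary 4.4.* Deleting the irrelevant items from a ranking cannot decrease NDCG. So the model is $\delta$-accurate on the unpadded pair.

If an irrelevant item precedes a relevant one, this deletion moves the last relevant item from rank at least $k+1$ to rank $k$. That raises NDCG by at least $1/(4k(k+1)^2)$. Hence, except with probability $Ck^3\delta$, the $k$ highest perturbed scores belong to the relevant items.

Apply the discriminator of Theorem 4.2(a) to these scores, with $A=1$ and $M\le4\log(1/\delta)$. This proves the inequality. The last claim follows from $\delta^{1/8}\log(1/\delta)\le C\delta^{1/16}$. ∎

*Proof of Theorem 4.5.* Draw one query and one document of each grade, with codes $b_0,\dots,b_\ell$, and form both lists from them using the same $i$. Any two adjacent grades appear together with probability at least $1/\ell$ in one of the domains, independently of the documents. By equation (1) with $t=1/\ell$, they are inverted with probability at most $4\ell^5\delta$. So $b_0<\dots<b_\ell$ fails with probability $\eta\le C\ell^6\delta$.

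Suppose the codes increase, and let $s^{(j)}$ be the profile of depth 0 that omits $b_j$. Two consecutive profiles $s^{(i-1)},s^{(i)}$ differ only at position $i$. The one with the even superscript precedes the other in $\preceq$.

We refine $\Psi$ to a statistic $\Gamma$ with $|\Gamma|\le2\ell^2$:

- If the terminal profile is irregular and has depth $k$, put $\Gamma=\operatorname{sign}(\sigma)(\ell-k)\ell+\sigma$.
- Otherwise, put $\Gamma=\operatorname{sign}(\Psi)(1+\log|\Psi|/\log M)$.

Let $s\preceq s'$. If their patterns agree at every depth up to the terminal one, then $\Gamma(s)\le\Gamma(s')$ by Lemma B.1. Suppose instead that the patterns first differ at depth $k$. We claim that $\Gamma(s')-\Gamma(s)\ge1$.

With three entries, this holds because $\Psi(s)<0<\Psi(s')$. With more entries, we have $\sigma<\sigma'$ at depth $k$. Since $|\sigma|<\ell$ at every depth, a profile that is still regular at depth $k$ has $|\Gamma|\le(\ell-k)\ell$. So if $\sigma'>0$, then

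$$\Gamma(s)\le(\ell-k)\ell+\max\{\sigma,0\}\le\Gamma(s')-1.$$

Otherwise $\sigma<0$, and the argument is symmetric.

It remains to consider the case in which all the profiles $s^{(j)}$ have the same patterns at every depth. Comparing $s^{(0)}$ with $s^{(\ell)}$ shows that the pattern of $b$ is constant. By equation (2), the profiles $\partial s^{(j)}$ are then the leave-one-out subsequences of $\partial b$, in order and with one repetition.

Repeating this argument, we reach three numbers $x<y<z$ such that $\partial^{\ell-2}s^{(j)}$ runs through $(y,z)$, $(x,z)$, $(x,y)$ in order, with repetitions. Since $z-x\ge2\min\{y-x,z-y\}$, some consecutive step changes $\log|\Psi|$ by at least 1.

In every case, $\Gamma(\text{target})-\Gamma(\text{source})$ is nonnegative for all $i$, and it is at least $1/\log M$ for some $i$. Averaging over $i$ and dividing by $4\ell^2$ gives

$$\mathrm{TV}_{\rm list}\ge\frac{1-\eta}{4\ell^3\log M}-\eta\ge\frac1{4\ell^3\log M}-C\ell^6\delta.\qquad∎$$
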